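\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bmm}{\mathbf m}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\Fr}{Fr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rg}{rg}

\title{\bf GLS random forests are blind to spatially smooth covariate effects}
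\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random forests fitted by generalized least squares (RF-GLS) are used to estimate non-linear covariate effects in spatial mixed models, on the grounds that GLS improves on ordinary least squares under dependence. We study covariates that vary smoothly over a densely sampled planar region, with Mat\'ern errors and a nugget. We prove that RF-GLS then learns nothing about the shape of the covariate effect, even when it is given the true covariance. The joint law of all its splits and leaf values converges in total variation, at a polynomial rate, to their law under a constant regression function. The result concerns the exact greedy algorithm. For every $\kappa>0$ it covers trees of subpolynomial depth with up to $n^{1/2-\kappa}$ leaves and, with three or more covariates and default feature sampling, trees of depth up to $(1-\kappa)\log_2 n$. Hence RF-GLS does no better than a constant in models where the ordinary random forest is consistent. The proof reconstructs the greedy forest from adaptively chosen linear measurements that carry almost no information about a smooth mean. We also show that inflating the working nugget in proportion to the sampling density restores consistency.
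\end{abstract}

\noindent Keywords: Random forests, generalized least squares, Gaussian processes, infill asymptotics.

\section{Introduction}

A response $Y$ recorded with covariates $X$ at a location $\ell$ is often modeled as $Y=m(X)+w(\ell)+\text{error}$, where $w$ is a Gaussian process (GP). If $m$ is linear and the covariance is known, Aitken's theorem says that generalized least squares (GLS) is at least as accurate as ordinary least squares, whatever the design. \citet{sbd} carried GLS over to the random forest (RF) of \citet{breiman}. Their method, RF-GLS, uses the GLS loss both to choose splits and to compute leaf values. They proved that it is consistent and found that it improves on RF in simulations. This raises the question of whether forests inherit Aitken's guarantee.

The existing theory points towards a positive answer. \citet{sbd} extend the consistency theorem of \citet{scornet} to dependent errors on a lattice with fixed spacing, and \citet{binary} treat binary responses. \citet{young} prove rates and variance reductions for weighted least squares forests on clustered data with well-conditioned weights. \citet{zhan} prove consistency of GLS neural networks on irregular designs. However, both the proofs and the simulations of \citet{sbd} draw the covariates independently from site to site. Many geospatial covariates, such as interpolated climate surfaces, are smooth functions of location, and many surveys place a large number of sites within one correlation range.

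In this article we show that the answer in that setting is negative. {\em With smooth covariates and dense sampling, the fitted RF-GLS forest has asymptotically the same distribution as if the covariates had no effect.} The model is correctly specified, the covariance may be known, and the covariates are independent of the errors. The effect may be linear, and so strong that RF estimates it consistently from the same data.

The reason is easy to describe for one split. A GP precision matrix nearly annihilates smooth vectors, so the GLS contrast between two nodes is decided by the sites near their common boundary. It estimates the jump of the mean across that boundary, and a smooth mean has no jump. Independent covariates hide the problem, because they scatter each node over the whole region.

The closest earlier work is by \citet{bolin}. For a misspecified linear model under infill, they prove that the GLS slope tends to zero if the regressor lies outside the Cameron--Martin space of the GP and the true mean lies inside it. The indicator of a fixed node is such a regressor, so the basic attenuation mechanism is theirs. A forest, however, uses polynomially many such regressors and selects them from the response. A tree with $t$ leaves removes an amount of order at least $t$ from the GLS loss by fitting noise, while the whole signal contributes only $n^{o(1)}$. Bounds that hold uniformly over partitions are then too coarse, and one has to show that the selection itself does not transmit the signal. Greedy trees are known to miss interactions that have no marginal effects \citep{tan}. The failure found here affects main effects too.

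\subsection{Theoretical contributions}

Our main result is Theorem \ref{th:main}. To our knowledge it is the first inconsistency theorem for RF-GLS. The contributions are the following.

\begin{enumerate}[(i), wide=0pt]
\item \textbf{\textit{A bound for the whole forest:}} We bound the total variation distance between the laws of the fitted forest under $m$ and under a constant. Thus no rescaling of the fit, and no importance measure computed from its splits, can recover the effect (Corollary \ref{cor:risk}).

\item \textbf{\textit{Information in step functions:}} Every vector that is constant across most pairs of neighboring sites is nearly orthogonal, in the GLS inner product, to a centered smooth signal (Proposition \ref{prop:flat}).

\item \textbf{\textit{Greedy splitting from few measurements:}} Although the algorithm examines every cutoff, its output can be computed exactly from block sums and a vanishing fraction of individual coordinates (Proposition \ref{prop:query}). The proof uses a locality property of GLS trees: given the ancestry of a node, the rest of the tree sees that node through a single number.

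\item \textbf{\textit{Geometry of feature sampling:}} If each node is offered less than a fraction $\sqrt2-1$ of the features, the total length of the leaf boundaries in space grows like $2^{k/2}$ in the depth $k$, however the cutoffs are chosen (Proposition \ref{prop:frag}).

\item \textbf{\textit{A remedy:}} Bounding the condition number of the working covariance gives the same risk bound as for RF, up to constants, for arbitrary covariates (Theorem \ref{th:repair}). This part adapts an argument of \citet{kt}.
\end{enumerate}

Section \ref{sec:method} describes the model and the algorithm. Section \ref{sec:theory} gives the results and examples. Section \ref{sec:outline} derives the main theorem from three propositions, and Section \ref{sec:disc} discusses its scope. The remaining proofs are in the Supplementary Materials that follow the references.

\subsection*{Notations}

We write $|A|$ for the cardinality of a finite set, $\one_A$ for its indicator vector, $|v|$ for the Euclidean norm and $\|v\|_n^2=|v|^2/n$. For matrices, $\|\cdot\|$ is the spectral norm. For positive definite $Q$, $\langle u,v\rangle_Q=u^\top Qv$ and $\|v\|_Q^2=\langle v,v\rangle_Q$. The Sobolev spaces $H^s$ and $W^{1,p}$ are over $\R^2$. The letter $K$ denotes constants that do not depend on $n$. We write
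\[
a\lesssim b \quad\text{if}\quad a\le n^{o(1)}\,b,
\]
where the factor $n^{o(1)}$ depends only on fixed parameters and on the bounds in the assumptions. A quantity is {\em negligible} if it is at most $n^{-c}$ for some $c>0$ and all large $n$. In the proof of Theorem \ref{th:main}, $n$ is large throughout.

\section{Method}\label{sec:method}

\subsection{Review of the spatial mixed model}

Let $\ell_1,\dots,\ell_n$ be sites in $\Omega=[-L/2,L/2]^2$, where $L\ge1$ may depend on $n$. The covariates are $X_i=X(\ell_i)$ for a map $X=(X^{(1)},\dots,X^{(D)}):2\Omega\to\R^D$, with $D$ fixed. We observe
\begin{equation}\label{eq:model}
Y_i=m(X_i)+w(\ell_i)+\epsilon_i^*,\qquad i=1,\dots,n.
\end{equation}
Here $w$ is a centered Mat\'ern GP with variance $\sigma_0^2>0$ and spectral density proportional to $(\phi_0^2+|\omega|^2)^{-\alpha}$, where $\phi_0>0$, $\alpha=\nu+1$ and $\nu>0$. The $\epsilon_i^*$ are i.i.d.\ $N(0,\tau_0^2)$ and independent of $w$, with $\tau_0^2>0$. Sites and covariates are treated as fixed. If they are random and independent of the errors, we condition on them. We write $\Pp_m$ for the probability under (\ref{eq:model}), $\bmm=(m(X_i))_{i\le n}$ and $\Sigma_0=\mathrm{Cov}(Y)$.

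The working covariance is $\Sigma=\mathbf C+\tau^2I$, where $\mathbf C=(C(\ell_i-\ell_j))$ comes from a Mat\'ern function $C$ with the same $\nu$. Its parameters $\sigma^2,\phi,\tau^2$ are fixed and positive, and may be the true ones. Put $Q=\Sigma^{-1}$. The ratio of the two spectral densities is bounded above and below, so
\begin{equation}\label{eq:equiv}
K^{-1}\Sigma\preceq\Sigma_0\preceq K\Sigma .
\end{equation}

\subsection{Revisiting the RF-GLS algorithm}\label{sec:algo}

A tree is grown level by level from the root $\R^D$. Each node is an axis-parallel cell, which we identify with the set of sites whose covariates it contains. Let $\cV_k$ be the span of the node indicators at level $k$, and let $\Pi_k$ be the $Q$-orthogonal projection onto $\cV_k$. The fit at level $k$ is the GLS fit $\hat f_k=\Pi_kY$.

To split a node $B$, draw $M_{try}$ of the $D$ features uniformly at random, independently of everything else. A {\em candidate} is a drawn feature $d$ and a cutoff $c$, midway between consecutive observed values of that feature, that divides $B$ into two non-empty sets. Let $\psi$ be the indicator of $\{i\in B:X_{id}<c\}$. Adding $\psi$ to $\cV_k$ lowers the GLS loss by $J(\psi)^2$, where
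\begin{equation}\label{eq:dart}
J(\psi)=\frac{|\langle Y,\psi\rangle_Q-F_\psi|}{W_\psi},\qquad F_\psi=\langle \hat f_k,\psi\rangle_Q,\qquad W_\psi=\|\psi-\Pi_k\psi\|_Q .
\end{equation}
Thus $J^2/n$ is the DART criterion of \citet{sbd}. The node is split at the candidate maximizing $J$, with ties broken in a fixed order. It is left intact if it has no candidate, or if a stopping rule based on depth, node size or the number of leaves applies.

As in the theory of \citet{sbd}, each tree uses the full sample. Let $\Theta$ denote all the feature draws. The {\em fitted forest} $\cF$ consists of $\Theta$ and the splits and leaf values of all $n_{tree}$ trees. The estimate $\widehat m$ is the average of the trees. The choice $Q=I$ gives RF.

\subsection{Inflating the working nugget}\label{sec:inflate}

We will also consider the same algorithm with working covariance
\begin{equation}\label{eq:inflate}
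\Sigma+\lambda I,\qquad \lambda=\lambda_0\,n/L^2,
\end{equation}
where $\lambda_0>0$ is fixed. Suppose every unit square contains $O(n/L^2)$ sites. The Mat\'ern function decays exponentially, so summing rows gives $\|\Sigma\|+\|\Sigma_0\|=O(n/L^2)$. The matrix (\ref{eq:inflate}) then has a bounded condition number. It still downweights large-scale spatial variation, but only by a bounded factor.

\section{Inconsistency}\label{sec:theory}

\subsection{Assumptions}

\begin{assume}[Dense sampling]\label{as:design}
$L\lesssim1$, and $\Omega$ can be divided into $N^2$ equal {\em grid squares}, each containing at least one and at most $n^{o(1)}$ sites.
\end{assume}

The side of a grid square is then $\Delta=L/N=n^{-1/2+o(1)}$. The domain may be fixed or slowly growing. Regular and perturbed grids qualify. So do i.i.d.\ uniform sites, with probability tending to one, on taking $N=\lfloor \sqrt n/\log n\rfloor$.

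\begin{assume}[Smooth signal]\label{as:signal}
For some fixed $s>0$, the function $m\circ X$ agrees on $\Omega$ with a function supported in $2\Omega$ whose $H^{\alpha+s}$ norm is $\lesssim1$.
\end{assume}

For the exponential covariance ($\nu=1/2$), it is enough that $m\circ X$ and its first two derivatives are bounded on $2\Omega$.

\begin{assume}[Non-degenerate covariates]\label{as:cov}
$X$ is twice continuously differentiable, and its first and second derivatives are $\lesssim1$ on $2\Omega$. For some fixed $b\in(0,1]$, $\int_\Omega|\nabla X^{(d)}|^{-b}\lesssim1$ for every $d$.
\end{assume}

\begin{assume}[Size of the forest]\label{as:size}
The number of trees and their depths are $\lesssim1$.
\end{assume}

The last assumption is used only for large trees. It says that the contour lines of two covariates are rarely tangent.

\begin{assume}[Transversality]\label{as:trans}
$\int_\Omega|\det(\nabla X^{(d)},\nabla X^{(d')})|^{-b}\lesssim1$ for all $d\ne d'$.
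\end{assume}

\subsection{Main result}

Let $\mu=\langle \bmm,\one\rangle_Q/\|\one\|_Q^2$ be the GLS mean of the signal, and let $\Pp_\mu$ be the model (\ref{eq:model}) with $m$ replaced by the constant $\mu$. Define
\[
\mathrm{TV}_n=\sup_{\mathcal A}\,\big|\Pp_m(\cF\in\mathcal A)-\Pp_\mu(\cF\in\mathcal A)\big|.
\]

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:design}--\ref{as:size} hold and fix $\kappa\in(0,1/2)$. Then $\mathrm{TV}_n$ is negligible in each of the following cases.
\begin{enumerate}[(a)]
\item Each tree has at most $n^{1/2-\kappa}$ leaves.
\item Each tree has depth at most $(1-\kappa)\log_2n$, Assumption \ref{as:trans} holds, and $M_{try}/D<\sqrt2-1$.
\end{enumerate}
\end{theorem}

Part (a) allows any $D\ge1$ and any $M_{try}$. Part (b) allows up to $n^{1-\kappa}$ leaves, and includes the usual default $M_{try}=\lfloor D/3\rfloor$ for every $D\ge3$.

The exponents $1$ and $1/2$ are natural limits. A tree with one site per leaf returns $Y$ itself and loses no information. If $D=1$, $m$ is Lipschitz and $X$ takes values in $[0,1]$, the partition into $t$ equal intervals satisfies $\|\bmm-\Pi\bmm\|_Q^2\le Kn/t^2$, because $Q\preceq\tau^{-2}I$. The GLS fit on that partition therefore retains the signal once $t/\sqrt n\to\infty$.

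For a probability measure $P_X$ on $\R^D$, let $\|h\|_\circ^2=\inf_{a\in\R}\int(h-a)^2dP_X$. This loss does not penalize an error in the intercept. The measure can be the empirical distribution of the $X_i$, or the uniform distribution on $[0,1]^D$.

\begin{corollary}\label{cor:risk}
Under the conditions of Theorem \ref{th:main}, the following hold.
\begin{enumerate}[(a)]
\item Any test of the hypothesis ``$m$ is constant'' that is based on $\cF$ has power at most its size plus $\mathrm{TV}_n$.
\item If $\|m\|_\circ<\infty$, then $\E_m\|\widehat m-m\|_\circ^2\ge(1-2\,\mathrm{TV}_n)\,\|m\|_\circ^2$.
\item Let $\hat f$ be a single tree and $\bar m=\E_\Theta\hat f$ the infinite forest. If $\E_m\|\hat f\|_\circ^2+\E_\mu\|\hat f\|_\circ^2\lesssim1$, then $\|\E_m\bar m\|_\circ$ is negligible.
\end{enumerate}
\end{corollary}

Part (a) covers importance measures built from split counts or from decreases in the GLS loss, since both are functions of $\cF$. Part (b) says that RF-GLS is asymptotically no better than a constant.

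\subsection{Restoring consistency}

The next result needs none of Assumptions \ref{as:design}--\ref{as:trans}.

\begin{theorem}\label{th:repair}
In model (\ref{eq:model}), let $m(x)=\sum_dm_d(x_d)$, where the total variations of the $m_d$ sum to at most $V<\infty$. Run RF-GLS with any working covariance whose condition number is at most $\chi$, and with a depth limit $k\ge1$ as the only stopping rule. Put $d_k=2^k\log(2nD)$. Then, for an absolute constant $K$,
\[
\E_m\|\widehat m-m\|_n^2\le\frac{8\chi^2DV^2}{M_{try}\,k}+K\chi\min\Big\{\frac{\|\Sigma_0\|\,d_k}{n},\ \sigma_0^2+\frac{\tau_0^2d_k}{n}\Big\}.
\]
\end{theorem}

In the setting of Section \ref{sec:inflate}, both RF and RF-GLS with the inflated nugget are therefore consistent at the design points whenever $k\to\infty$ and $2^k\log n=o(L^2)$. On a fixed domain their limiting error is at most $K\chi\sigma_0^2$ if $k\to\infty$ and $d_k=o(n)$. The lower bound for RF-GLS in Corollary \ref{cor:risk} holds however small $\sigma_0^2$ and $\tau_0^2$ are.

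\subsection{Examples}

\subsubsection{A linear effect of periodic covariates}

Take a regular grid with $L=(\log n)^2$. Let $D=3$ and $X^{(d)}(\ell)=\frac12(1+\sin\langle e_d,\ell\rangle)$, where $e_1,e_2,e_3$ are pairwise non-parallel unit vectors. Let $m(x)=x_1$ on $[0,1]^3$, $M_{try}=1$ and $n_{tree}=500$. Since $|\cos|^{-2/3}$ is locally integrable, Assumptions \ref{as:cov} and \ref{as:trans} hold with $b=1/3$. The empirical variance of $\bmm$ tends to $1/8$. Hence RF-GLS with the true covariance satisfies
\[
\liminf_{n\to\infty}\E_m\|\widehat m-m\|_n^2\ge1/8
\]
for every sequence of depth limits $k\le(1-\kappa)\log_2n$. With $k=\lfloor\log_2L\rfloor$, the same risk tends to zero for RF and for RF-GLS with the inflated nugget.

\subsubsection{Gaussian process covariates}

Let $X^{(d)}=\Phi(Z_d)$, where $\Phi$ is the normal distribution function and the $Z_d$ are independent centered GPs with unit variance and squared exponential covariance, independent of the errors. Let $m$ be smooth on a neighborhood of $[0,1]^D$. Each $X_i$ is uniform on $[0,1]^D$, as in \citet{sbd}, but nearby sites now have similar covariates.

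At a fixed location the $Z_d$ and their gradients are independent non-degenerate Gaussians. So the integrands in Assumptions \ref{as:cov} and \ref{as:trans} have finite means for $b=1/2$. The supremum over $2\Omega$ of any fixed derivative of $X$ has mean $O(L^2)$, by stationarity. By Markov's inequality, Assumptions \ref{as:signal}, \ref{as:cov} and \ref{as:trans} hold with probability tending to one when $L\lesssim1$. For the designs and forests of Theorem \ref{th:main}, the mean integrated squared error is then asymptotically at least $\mathrm{Var}\,m(X_1)$.

\section{Proof of Inconsistency}\label{sec:outline}

The algorithm sees the response only through sums of the coordinates of $\xi=QY$. For a set $A$ of sites, write $\xi(A)=\sum_{i\in A}\xi_i=\langle Y,\one_A\rangle_Q$. We call learning this number a {\em query}. Evaluating every candidate split would in general reveal all of $Y$. We show that far fewer queries suffice to find the same splits, and that their answers have almost the same law under $\Pp_m$ and $\Pp_\mu$.

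\subsection{A general result for trees with short boundaries}

The {\em fragmentation} $\Fr(R)$ of a tree is the fraction of sites that lie within distance $R$ of a site in another leaf. The next theorem applies to any of the stopping rules in Section \ref{sec:algo}.

\begin{theorem}\label{th:general}
Under Assumptions \ref{as:design}--\ref{as:size}, for each $\gamma\in(0,1/4]$ there is $c>0$ such that, for large $n$,
\[
\mathrm{TV}_n\le n^{-c}+n_{tree}\,\Pp_0\big(\Fr(n^{-1/2+\gamma})>n^{-\gamma}\big).
\]
\end{theorem}

The probability on the right concerns one tree fitted to pure noise, so it does not involve $m$.

\subsection{Information in step functions}

Choose one representative site in each grid square. Join the representatives of squares that share a side by an {\em edge}. Put $g=\bmm-\mu\one$, so that $\langle g,\one\rangle_Q=0$.

\begin{proposition}\label{prop:flat}
Under Assumptions \ref{as:design} and \ref{as:signal}, for each $\eta>0$ there is $c>0$ with the following property for large $n$. If $f\in\R^n$ has $f_i\ne f_j$ for at most $n^{1-\eta}$ edges $\{i,j\}$, then $|\langle g,f\rangle_Q|\le n^{-c}\|f\|_Q$.
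\end{proposition}

\subsection{Growing the forest from queries}\label{sec:query}

Fix $\gamma\in(0,1/4]$. Since $\alpha>1$, the Sobolev embedding theorem gives $p>2$ with $H^\alpha\subset W^{1,p}$. Set
\begin{equation}\label{eq:scales}
\delta=\frac{\gamma(1-2/p)}{21},\qquad r=n^{-1/2+\delta},\qquad \varrho=n^{-1/2+7\delta},\qquad R=n^{-1/2+\gamma}.
\end{equation}
Divide the real line into intervals $[t,t+r)$, $t\in t_0+r\mathbb Z$. An edge $\{i,j\}$ is {\em crossed} if $X_{id}$ and $X_{jd}$ lie in different intervals for some $d$. For $t_0$ uniform on $[0,r)$ this has probability $\lesssim\Delta/r$. We can therefore fix $t_0$ so that the number of crossed edges is $\lesssim n^{1-\delta}$.

A {\em slab} of a node $B$ in feature $d$ is a non-empty set $S=\{i\in B:t\le X_{id}<t+r\}$, with $t\in t_0+r\mathbb Z$. We write
\[
t_S=t,\qquad T_S=\xi(\{i\in B:X_{id}<t_S\}),\qquad e_S=n^\delta|S|^{1/2}.
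\]
Assign each candidate $(d,c)$ to the slab containing the largest value $X_{id}<c$ with $i\in B$. Let $\Psi_S$ be the set of candidates assigned to $S$.

The {\em query algorithm} first queries the set of all sites. It then grows the trees with the same draws $\Theta$ and the same stopping rules as RF-GLS. At the start of level $k$ it knows $\xi(B)$ for every node $B$, and these numbers determine $\hat f_k$. It splits a node as follows.
\begin{enumerate}
\item Query every slab of the node in every drawn feature. This gives all the $T_S$.
\item For each slab with $\Psi_S\neq\emptyset$, compute $U_S=\max_{\psi\in\Psi_S}(|T_S-F_\psi|+e_S)/W_\psi$.
\item {\em Open} these slabs in decreasing order of $U_S$. To open a slab is to query each of its sites separately, which gives $J(\psi)$ for all $\psi\in\Psi_S$. Stop when the best $J$ found exceeds $U_S$ for every unopened slab.
\item Split at the best candidate found. The sums of $\xi$ over the two children are now known.
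\end{enumerate}
A site is {\em opened} if it belongs to an opened slab. The algorithm aborts rather than let the number of opened sites in the whole forest exceed $n^{1-b\delta/2}$. Step 3 is a branch-and-bound search, in the spirit of the method of \citet{grill} for maximizing a Brownian path.

A {\em box} is the set of sites whose covariates lie in some product of intervals. Let $\cE$ be the event that $|\xi(A)|\le n^\delta|A|^{1/2}$ for every box $A$ and every singleton $A$.

\begin{proposition}\label{prop:query}
Under Assumptions \ref{as:design}--\ref{as:size}, the following hold.
\begin{enumerate}[(a)]
\item $\Pp_m(\cE^c)$ and $\Pp_\mu(\cE^c)$ are negligible. On $\cE$, the query algorithm either aborts or returns $\cF$.
\item Whatever the answers, there is a set of at most $n^{1-b\delta/3}$ edges such that no queried set separates the two ends of any other edge.
\item Under $\Pp_\mu$, the probability that the algorithm aborts while every tree of $\cF$ has $\Fr(R)\le n^{-\gamma}$ is negligible.
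\end{enumerate}
\end{proposition}

Part (c) is the main step. A slab is opened only when $T_S$ comes close to one of two target values. The targets depend on the whole tree, but given the ancestry of $B$ and the best score they depend on $(\xi_i)_{i\in B}$ only through $\xi(B)$. Moving mass of $\xi$ from one side of a slab to the other thus changes $T_S$ without changing the targets. This makes near misses rare.

\subsection{Fragmentation}

\begin{proposition}\label{prop:frag}
In either case of Theorem \ref{th:main} there is $\gamma\in(0,1/4]$ such that $\E_\Theta\Fr(n^{-1/2+\gamma})\lesssim n^{-3\gamma}$, uniformly in $Y$.
\end{proposition}

Cutting a long thin cell lengthwise can double its perimeter, but only one feature can do this. Other cuts add at most a multiple of the width of the cell, and the widths are limited by the available area. The two effects give growth factors $1+M_{try}/D$ and $\sqrt2$ per level. Similar recursions occur for partial match queries in multidimensional search trees \citep{flajolet}.

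\subsection{Proof of Theorems \ref{th:general} and \ref{th:main}}

We use the chain rule for adaptive Gaussian measurements, as in lower bounds for adaptive sensing \citep{acd}. Condition on $\Theta$, and put $Z=\Sigma_0^{-1/2}(Y-\mu\one)$ and $h=\Sigma_0^{-1/2}g$. Then $Z\sim N(0,I)$ under $\Pp_\mu$ and $Z\sim N(h,I)$ under $\Pp_m$. Querying $A$ reveals the inner product of $Z$ with $\Sigma_0^{1/2}Q\one_A$.

Orthonormalize these vectors in the order of the queries, dropping redundant ones, to get $u_1,u_2,\dots$. Each $u_j$ is determined by the earlier answers. Given those answers, $u_j^\top Z$ is $N(0,1)$ under $\Pp_\mu$ and $N(u_j^\top h,1)$ under $\Pp_m$. Let $\cV$ be the span of the queried indicators. The Kullback--Leibler divergence between the two laws of the answers is
\[
\frac12\,\E_\mu\sum_j(u_j^\top h)^2=\frac12\,\E_\mu\sup_{0\ne f\in\cV}\frac{\langle g,f\rangle_Q^2}{f^\top Q\Sigma_0Qf}\le K\,\E_\mu\sup_{0\ne f\in\cV}\frac{\langle g,f\rangle_Q^2}{\|f\|_Q^2},
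\]
by (\ref{eq:equiv}). This is negligible by Propositions \ref{prop:query}(b) and \ref{prop:flat}. Let $\cF^*$ be the output of the query algorithm, which is a forest or the symbol ``abort''. By Pinsker's inequality, its two laws are at negligible total variation distance.

For any measurable set $\mathcal A$ of forests, Proposition \ref{prop:query}(a) gives
\begin{align*}
\Pp_\mu(\cF\in\mathcal A)&\le\Pp_\mu(\cF^*\in\mathcal A)+\Pp_\mu(\cE^c)+\Pp_\mu(\text{abort}),\\
\Pp_m(\cF^*\in\mathcal A)&\le\Pp_m(\cF\in\mathcal A)+\Pp_m(\cE^c).
\end{align*}
Hence $\mathrm{TV}_n$ is at most $\Pp_\mu(\text{abort})$ plus a negligible term. Adding a constant to $Y$ does not change (\ref{eq:dart}), so the splits have the same law under $\Pp_\mu$ and $\Pp_0$. Proposition \ref{prop:query}(c) and a union bound over the trees now prove Theorem \ref{th:general}.

By Proposition \ref{prop:frag} and Markov's inequality, the probability in Theorem \ref{th:general} is $\lesssim n^{-2\gamma}$ for a suitable $\gamma$. This proves Theorem \ref{th:main}. \qed

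\section{Discussion}\label{sec:disc}

Aitken's theorem assumes that the mean lies in the fitted linear space. A tree only approximates the mean, and with smooth covariates the approximation is poor in the GLS norm even when it is good in the Euclidean norm. Theorem \ref{th:main} shows that greedy splitting does not correct this. The true covariance can thus be a much worse working covariance than the identity. The inflated nugget (\ref{eq:inflate}) avoids the failure without any other change to the algorithm.

The theorem has several limits. It is asymptotic, and the exponent produced by the proof is small, so it does not measure the attenuation at a given sample size. It treats fixed working parameters and the exact Mat\'ern precision. Resampling of contrasts, parameters estimated from the same data, and nearest-neighbor approximations are not covered. For the infinite forest we need the moment condition in Corollary \ref{cor:risk}(c). For trees outside the two cases of Theorem \ref{th:main}, such as trees grown to a fixed small leaf size, we make no claim beyond Theorem \ref{th:general}. The results concern estimation of $m$ and not prediction inside the sampled region, where kriging of the residuals can absorb a smooth missed effect.

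Covariates that are spatially correlated but too rough for Assumption \ref{as:signal} lie between our setting and that of \citet{sbd}. It would be useful to determine how much of their effect a GLS forest retains, and which working nugget is then best.

\newpage
\section*{Supplementary Materials}
\renewcommand\theequation{S\arabic{equation}}
\renewcommand\thesection{S\arabic{section}}
\setcounter{equation}{0}
\setcounter{section}{0}

\section{Proofs of main results}

\subsection{Preliminaries}

By Assumption \ref{as:design}, a union of grid squares of area $a$ contains $n^{1+o(1)}a$ sites. We use this fact to count sites without further comment.

Let $\cH$ be the reproducing kernel Hilbert space of $C$ on $\R^2$. It is $H^\alpha$, with squared norm proportional to $\int|\hat G(\omega)|^2(\phi^2+|\omega|^2)^\alpha d\omega$ \citep[Chapter 10]{wendland}. For $v\in\R^n$, put $a=Qv$ and $G_v=\sum_ia_iC(\cdot-\ell_i)$. Since $v=\mathbf Ca+\tau^2a$, the reproducing property gives, for all $G\in\cH$,
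\begin{equation}\label{eq:rkhs}
v_i=G_v(\ell_i)+\tau^2a_i,\qquad\|v\|_Q^2=\|G_v\|_\cH^2+\tau^2|a|^2,\qquad\langle (G(\ell_i))_i,v\rangle_Q=\langle G,G_v\rangle_\cH .
\end{equation}
In particular $\|(G(\ell_i))_i\|_Q\le\|G\|_\cH$. By Cauchy--Schwarz we also have $\|G\|_\infty\le K\|G\|_\cH$ and $\max_i|v_i|\le K\|v\|_Q$.

A smooth cutoff equal to $1$ on $\Omega$ and supported in $2\Omega$ can be chosen with $H^{\alpha+s}$ norm $O(L)$. With Assumption \ref{as:signal}, these facts give
\begin{equation}\label{eq:small}
K^{-1}\le\|\one\|_Q\lesssim1,\qquad\|\bmm\|_Q\lesssim1,\qquad|\mu|\lesssim1 .
\end{equation}
Hence $g_i=\tilde g(\ell_i)$ for a function $\tilde g$ supported in $2\Omega$ with $\|\tilde g\|_{H^{\alpha+s}}\lesssim1$.

Let $\osc_i(G,h)$ be the oscillation of $G$ on the disc of radius $h$ about $\ell_i$, and let $p>2$ be as in Section \ref{sec:query}. Morrey's inequality \citep[Section 4.5]{eg} bounds $\osc_i(G,h)^p$ by $Kh^{p-2}$ times the integral of $|\nabla G|^p$ over the disc. For $h\ge\Delta$, each point of the plane lies in $\lesssim nh^2$ of these discs. Therefore
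\begin{equation}\label{eq:osc}
\Big(\frac1n\sum_{i=1}^n\osc_i(G,h)^p\Big)^{1/p}\lesssim h\,\|G\|_\cH\qquad(h\ge\Delta).
\end{equation}
The same bound holds with $p$ replaced by $1$ or $2$, by Jensen's inequality.

\subsection{Information in step functions}

Let $\cH_\Omega$ be the closed span of $\{C(\cdot-\ell):\ell\in\Omega\}$. Its orthogonal complement consists of the functions that vanish on $\Omega$. The next lemma deals with the boundary of $\Omega$. Its proof compares a projection with a perturbed copy, following the idea of \citet{savare}.

\begin{lemma}\label{lem:boundary}
Uniformly over $G\in\cH_\Omega$ and $u\in(0,1/2]$,
\[
|\langle\tilde g,G\rangle_\cH|\lesssim u^{s/(2\alpha+2s)}\|G\|_\cH+u^{-\alpha}\|G\|_{L^2(\Omega)}.
\]
\end{lemma}

\begin{proof}
Fix a smooth probability density $\zeta$ supported in $[-1/2,1/2]^2$, and let
\[
(\cT G)(x)=\int G((1-u)x+uy)\,\zeta(y)\,dy .
\]
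This is a mollification followed by a dilation. The Fourier formula for the norm gives
\[
\|\cT G\|_\cH\le(1-u)^{-1}\|G\|_\cH,\qquad\|\cT G\|_\cH\le Ku^{-\alpha}\|G\|_{L^2},\qquad\|\cT \tilde g\|_{H^{\alpha+s}}\le2\|\tilde g\|_{H^{\alpha+s}}.
\]
Differentiating in $u$ and using the support of $\tilde g$, we get $\|\cT\tilde g-\tilde g\|_{L^2}\le KuL\|\nabla\tilde g\|_{L^2}\lesssim u$. Interpolation between $L^2$ and $H^{\alpha+s}$ then gives $\|\cT\tilde g-\tilde g\|_\cH\lesssim u^{s/(\alpha+s)}$.

Since $\Omega$ is convex, the values of $\cT G$ on $\Omega$ depend only on the values of $G$ on $\Omega$. Let $g^*$ be the projection of $\tilde g$ onto $\cH_\Omega$. Then $g^*=\tilde g$ on $\Omega$, so
\[
\langle g^*,\cT g^*\rangle_\cH=\langle g^*,\cT\tilde g\rangle_\cH\ge\|g^*\|_\cH^2-\|g^*\|_\cH\|\cT\tilde g-\tilde g\|_\cH .
\]
With $\cT^*$ the adjoint in $\cH$, it follows that
\[
\|\cT^*g^*-g^*\|_\cH^2\le\{(1-u)^{-2}+1\}\|g^*\|_\cH^2-2\langle g^*,\cT g^*\rangle_\cH\lesssim u^{s/(\alpha+s)}.
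\]
Finally, let $G_\Omega$ equal $G$ on $\Omega$ and zero elsewhere. For $G\in\cH_\Omega$,
\[
\langle\tilde g,G\rangle_\cH=\langle g^*,G\rangle_\cH=\langle g^*-\cT^*g^*,G\rangle_\cH+\langle g^*,\cT G_\Omega\rangle_\cH ,
\]
and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Let $\|f\|_Q=1$. The ends of an edge are within $3\Delta$ of each other, so (\ref{eq:rkhs}) and (\ref{eq:osc}) give
\[
\sum_{\text{edges}}(f_i-f_j)^2\le K\sum_i\osc_i(G_f,3\Delta)^2+K|Qf|^2\lesssim n\Delta^2+1\lesssim1 .
\]
At most $n^{1-\eta}$ terms on the left are non-zero, so $\sum_{\text{edges}}|f_i-f_j|\lesssim n^{(1-\eta)/2}$.

Connect each ordered pair of representatives by a horizontal path followed by a vertical one. Each edge is used at most $N^3$ times. With $\bar f$ the average of $f$ over the representatives, this gives
\[
\frac1{N^2}\sum_{\text{representatives}}|f_i-\bar f|\le\frac1N\sum_{\text{edges}}|f_i-f_j|\lesssim n^{-\eta/2}.
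\]
Put $v=f-\bar f\one$. Since $|\bar f|\le K$, (\ref{eq:small}) gives $\|v\|_Q\lesssim1$. So $\|G_v\|_\cH$, $\|G_v\|_\infty$ and $|Qv|$ are all $\lesssim1$. By (\ref{eq:rkhs}) and (\ref{eq:osc}),
\[
\|G_v\|_{L^1(\Omega)}\le\Delta^2\sum_{\text{representatives}}\big\{|v_i|+\tau^2|(Qv)_i|+\osc_i(G_v,3\Delta)\big\}\lesssim n^{-\eta/2}+n^{-1/2}.
\]
Hence $\|G_v\|_{L^2(\Omega)}\le n^{-c'}$ for some $c'=c'(\eta)>0$. As $\langle g,\one\rangle_Q=0$, we have $\langle g,f\rangle_Q=\langle g,v\rangle_Q=\langle\tilde g,G_v\rangle_\cH$. Apply Lemma \ref{lem:boundary} with $u=n^{-c'/(2\alpha)}$.
\end{proof}

\subsection{The query algorithm}

\begin{proof}[Proof of Proposition \ref{prop:query}(a) and (b)]
We have $\|\one_A\|_Q\le|A|^{1/2}/\tau$. Under either law, $\xi(A)$ is Gaussian with variance at most $K|A|$, by (\ref{eq:equiv}), and its mean is $\lesssim|A|^{1/2}$ in absolute value, by (\ref{eq:small}). There are at most $n^{2D}$ non-empty boxes and $n$ singletons. A union bound shows that $\cE^c$ has negligible probability.

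For $\psi\in\Psi_S$, the left child is the disjoint union of $\{i\in B:X_{id}<t_S\}$ and a box contained in $S$. On $\cE$ we therefore have
\begin{equation}\label{eq:approx}
|\langle Y,\psi\rangle_Q-T_S|\le e_S,\qquad\text{and so}\qquad J(\psi)\le U_S .
\end{equation}
When step 3 stops, every maximizer of $J$ belongs to an opened slab. The algorithm thus makes the same split as RF-GLS, which proves (a).

For (b), take an edge that is not crossed and whose ends are never opened. If both ends are in a node, they share a slab of that node in every feature. A split can divide only the slab to which it is assigned, and that slab is opened. By induction the two ends always share a node, so no queried set separates them. The number of remaining edges is $\lesssim n^{1-\delta}+n^{1-b\delta/2}$.
\end{proof}

For part (c) we need two lemmas. Call a site $i$ {\em steep} if the disc of radius $R$ about $\ell_i$ lies in $\Omega$ and $|\nabla X^{(d)}(\ell_i)|\ge n^{-\delta}$ for all $d$. If a gradient is smaller than $n^{-\delta}$ at a site, it is smaller than $2n^{-\delta}$ on the whole grid square. By Assumption \ref{as:cov} and Markov's inequality, the fraction of sites that are not steep is
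\begin{equation}\label{eq:steep}
\lesssim n^{-b\delta}+R\lesssim n^{-b\delta}.
\end{equation}
A site is {\em deep in $B$} if it is steep and all sites within distance $R$ of it belong to $B$. A slab of $B$ is {\em regular} if at least half of its sites are deep in $B$.

\begin{lemma}\label{lem:dipole}
Let $S$ be a regular slab of $B$ in feature $d$. Then $|S|\lesssim n^{2\delta-\gamma}|B|$. Moreover, there is a vector $v_S$, determined by $B$, $d$ and $t_S$, that is supported in $\{i\in B:|X_{id}-t_S|<n^{7\delta}r\}$ and satisfies
\[
\sum_i(v_S)_i=0,\qquad\sum_{i:X_{id}<t_S}(v_S)_i=1,\qquad|S|\,v_S^\top\Sigma v_S\lesssim n^{-5\delta}.
\]
\end{lemma}

\begin{proof}
Let $S^\circ$ be the set of sites of $S$ that are deep in $B$. We first show that, for $h\in\{\varrho,R\}$,
\begin{equation}\label{eq:count}
\text{every disc of radius $h$ contains}\ \lesssim n^{1+\delta}hr\ \text{sites of }S^\circ .
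\end{equation}
Suppose the disc contains a site $i\in S^\circ$, and let $e$ be the direction of $\nabla X^{(d)}(\ell_i)$. Since $h\le n^{-1/4}$, the derivative of $X^{(d)}$ along $e$ is at least $n^{-\delta}/2$ on the disc of radius $3h$ about $\ell_i$. The part of this larger disc where $|X^{(d)}-t_S|\le2r$ has area at most $Kn^\delta hr$. It contains the grid square of every site being counted, which proves (\ref{eq:count}).

Count the pairs of a site of $S^\circ$ and a site within distance $R$ of it. The second site lies in $B$, so $|S^\circ|\,nR^2\lesssim|B|\,n^{1+\delta}Rr$. This is the first claim.

For $i\in S^\circ$, divide the sites within distance $\varrho$ of $\ell_i$ into the set $A_i^-$, where $X^{(d)}<t_S$, and the set $A_i^+$, where $X^{(d)}\ge t_S$. With $e$ as above, on the discs of radius $\varrho/4$ about $\ell_i\pm\varrho e/2$ we have
\[
\pm\big(X^{(d)}-X_{id}\big)\ge n^{-\delta}\varrho/4-n^{o(1)}\varrho^2>r .
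\]
So $|A_i^\pm|\gtrsim n\varrho^2$. Define
\[
v_S=\frac1{|S^\circ|}\sum_{i\in S^\circ}\Big(\frac{\one_{A_i^-}}{|A_i^-|}-\frac{\one_{A_i^+}}{|A_i^+|}\Big).
\]
The two sum conditions are immediate. The support lies in $B$, and on it $|X_{jd}-t_S|\lesssim\varrho=n^{6\delta}r$.

The absolute values of the entries of $v_S$ sum to $2$. By (\ref{eq:count}), each is $\lesssim n^\delta r/(\varrho|S|)$. Thus $|S|\,|v_S|^2\lesssim n^{-5\delta}$. For the spatial part of $\Sigma$, Jensen's inequality and (\ref{eq:osc}) give
\[
(v_S^\top\mathbf Cv_S)^{1/2}=\sup_{\|G\|_\cH\le1}\sum_j(v_S)_jG(\ell_j)\le\sup_{\|G\|_\cH\le1}\frac1{|S^\circ|}\sum_{i\in S^\circ}\osc_i(G,\varrho)\lesssim\varrho\Big(\frac n{|S|}\Big)^{1/p}.
\]
Using the first claim and (\ref{eq:scales}),
\[
|S|\,v_S^\top\mathbf Cv_S\lesssim n\varrho^2\,(|S|/n)^{1-2/p}\lesssim n^{14\delta+2\delta-21\delta}=n^{-5\delta}.\qedhere
\]
\end{proof}

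\begin{lemma}\label{lem:hits}
Fix a box $B$ and a feature $d$. For each regular slab $S$, let $a_S^+$ and $a_S^-$ be measurable functions of $((\xi_i)_{i\notin B},\xi(B))$. Let $H_S$ be the indicator that $T_S$ is within $2e_S$ of $a_S^+$ or $a_S^-$. Then, uniformly over these choices, for large $n$,
\[
\Pp_\mu\Big(\sum_{S\text{ regular}}|S|\,H_S>3n^{-\delta}|B|\Big)\le n\exp(-n^\delta).
\]
\end{lemma}

\begin{proof}
Let $q=\lceil n^{7\delta}\rceil$, and sort the regular slabs into $q$ classes according to $(t_S-t_0)/r$ modulo $q$. Take distinct slabs $S_1,\dots,S_l$ from one class. By Lemma \ref{lem:dipole}, adding $v_{S_j}$ to $\xi$ raises $T_{S_j}$ by one. It leaves the other $T_{S_{j'}}$, the total $\xi(B)$ and the coordinates outside $B$ unchanged.

Put $T=(T_{S_1},\dots,T_{S_l})$ and $\xi'=\xi-\sum_jT_{S_j}v_{S_j}$. Then $\xi\mapsto(\xi',T)$ is a linear bijection from $\R^n$ onto the product of $\{\xi:T=0\}$ and $\R^l$. All the targets $a_S^\pm$ are functions of $\xi'$.

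The precision matrix of $\xi$ is $\Lambda=\Sigma\Sigma_0^{-1}\Sigma\preceq K\Sigma$. Given $\xi'$, the vector $T$ is therefore Gaussian with precision matrix $(v_{S_j}^\top\Lambda v_{S_{j'}})_{j,j'}$. By Hadamard's determinant inequality, its density is at most $\prod_j(Kv_{S_j}^\top\Sigma v_{S_j})^{1/2}$. Hence
\[
\E_\mu\prod_{j=1}^lH_{S_j}\le\prod_{j=1}^l8e_{S_j}\big(Kv_{S_j}^\top\Sigma v_{S_j}\big)^{1/2}\le n^{-\delta l},
\]
because each factor is $\lesssim n^{\delta-5\delta/2}$.

Such product bounds imply a Chernoff bound \citep{ps}, as follows. Put $\lambda_S=n^{\gamma-3\delta}|S|/|B|$, which is at most one by Lemma \ref{lem:dipole}. With sums and products over one class,
\[
\E_\mu e^{\sum\lambda_SH_S}=\E_\mu\prod\{1+(e^{\lambda_S}-1)H_S\}\le\prod(1+2n^{-\delta}\lambda_S)\le e^{2n^{-\delta}\sum\lambda_S}.
\]
Except with probability $\exp(-n^\delta)$, the class thus satisfies $\sum|S|H_S\le2n^{-\delta}\sum|S|+n^{4\delta-\gamma}|B|$. Add over the $q\le n$ classes, and note that $qn^{4\delta-\gamma}\le n^{-\delta}$ because $\gamma\ge21\delta$.
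\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:query}(c)]
Condition on $\Theta$ and work on $\cE$. We run the query algorithm without its abort rule and bound the number of opened sites.

\textbf{Step 1: opened slabs are near a target.} Let $J^*$ be the best score at a node $B$. By (\ref{eq:approx}), a slab holding a maximizer has $U_S\ge J^*$. Step 3 of the algorithm therefore stops before reaching any slab with $U_S<J^*$. So an opened slab satisfies
\[
|T_S-F_\psi|\ge J^*W_\psi-e_S\ \text{ for some }\psi\in\Psi_S,\qquad|T_S-F_\psi|\le J^*W_\psi+e_S\ \text{ for all }\psi\in\Psi_S .
\]
Define
\[
a_S^+(x)=\min_{\psi\in\Psi_S}(F_\psi+xW_\psi),\qquad a_S^-(x)=\max_{\psi\in\Psi_S}(F_\psi-xW_\psi),
\]
and set both to zero if $\Psi_S$ is empty. The second inequality gives $a_S^-(J^*)-e_S\le T_S\le a_S^+(J^*)+e_S$. The first gives $T_S\ge a_S^+(J^*)-e_S$ or $T_S\le a_S^-(J^*)+e_S$. Thus $T_S$ is within $e_S$ of one of $a_S^\pm(J^*)$.

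On $\cE$ we have $J^*\le\|Y\|_Q\le\|\Sigma\|^{1/2}|\xi|\le n^2$. Also $W_\psi\le\sqrt n/\tau$. Rounding $J^*$ to a point $x$ of $n^{-1}\mathbb Z\cap[0,n^2]$ moves the targets by less than $e_S$. For this $x$, every opened slab of $B$ has $T_S$ within $2e_S$ of one of $a_S^\pm(x)$.

\textbf{Step 2: the targets are local.} The {\em history} of a node $B$ at level $k$ records, for each earlier level, whether the ancestor of $B$ was split and, if so, the feature, the cutoff and the side. It determines $B$. By Assumption \ref{as:size} there are at most $\exp(n^{o(1)})$ possible histories.

Fix a tree of the forest and a possible history. Define the {\em forced tree} by running RF-GLS for $k$ levels, with the decisions at the ancestors of $B$ dictated by the history. Every other node at these levels is disjoint from $B$. By (\ref{eq:dart}), its decision uses $\xi$ only through sums over its own subsets and sums over the nodes of its level. Each of those sets either contains $B$ or is disjoint from $B$.

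By induction on the level, the partition and the fit of the forced tree at level $k$ are functions of $((\xi_i)_{i\notin B},\xi(B))$. So are the numbers $F_\psi$, $W_\psi$ and $a_S^\pm(x)$ computed from it. Whenever the actual tree contains a node with this history, the two trees agree up to level $k$.

\textbf{Step 3: counting.} Apply Lemma \ref{lem:hits} to the targets of the forced tree. Take a union bound over trees, histories, features and values of $x$. The total failure probability is at most $\exp(n^{o(1)}-n^\delta)$. Outside this event, for every node $B$ and every feature, the opened regular slabs contain at most $3n^{-\delta}|B|$ sites.

For each feature, the slabs of $B$ that are not regular contain at most twice as many sites as there are non-deep sites in $B$. A steep site that is not counted in $\Fr(R)$ is deep in every node containing it. The nodes of a level are disjoint, and the numbers of levels and trees are $\lesssim1$. If every tree has $\Fr(R)\le n^{-\gamma}$, then (\ref{eq:steep}) shows that the fraction of opened sites is
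\[
\lesssim n^{-\delta}+n^{-\gamma}+n^{-b\delta}\lesssim n^{-b\delta}.
\]
This is below $n^{-b\delta/2}$, so the algorithm does not abort.
\end{proof}

\subsection{Fragmentation}

\begin{proof}[Proof of Proposition \ref{prop:frag}]
Put $\varepsilon=\kappa/50$, $\gamma=b\varepsilon/3$ and $R=n^{-1/2+\gamma}$. Divide $\Omega$ into equal square {\em tiles} of side $h\in[n^{-5\varepsilon},2n^{-5\varepsilon}]$. There are $\lesssim n^{10\varepsilon}$ tiles. Call a tile {\em good} if at its center all the gradients $\nabla X^{(d)}$ have length at least $n^{-\varepsilon}$ and, in case (b), all the determinants in Assumption \ref{as:trans} have absolute value at least $n^{-\varepsilon}$. On any other tile, one of these quantities stays below $2n^{-\varepsilon}$. Such tiles therefore hold a fraction $\lesssim n^{-b\varepsilon}$ of the sites.

Fix a good tile with center $x_0$, and let $O$ be the disc of radius $3h$ about $x_0$. Put $Z_d=X^{(d)}/|\nabla X^{(d)}(x_0)|$ and $u_d=\nabla Z_d(x_0)$, a unit vector. With $\eta=n^{-3\varepsilon}$, Assumption \ref{as:cov} gives
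\begin{equation}\label{eq:affine}
|Z_d(x)-Z_d(y)-\langle u_d,x-y\rangle|\le\eta|x-y|\qquad(x,y\in O).
\end{equation}
A {\em piece} is the set of locations of the sites of one node that lie in the tile. Let $\cD_k$ be the sum of the diameters of the pieces at level $k$, and let $\cD$ be this sum for the leaves.

\textbf{Step 1: reduction to diameters.} Suppose a site of a leaf piece $P$ is within $R$ of a site in another leaf. The covariates of the second site lie beyond one of the at most $2D$ faces of the cell of $P$. If that face is given by $Z_d=z$, the first site has $|Z_d-z|\le2R$.

For a given face, the grid squares of such sites lie in a disc of radius $\diam P+R$ and in the set $\{|Z_d-z|\le3R\}$. By (\ref{eq:affine}), $Z_d$ has slope at least $1/2$ along $u_d$, so this region has area at most $KR(\diam P+R)$. For a tree with at most $t$ leaves, it follows that
\begin{equation}\label{eq:fr}
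\Fr(R)\lesssim n^{-b\varepsilon}+\sum_{\text{good tiles}}R\,(\cD+tR).
\end{equation}
In case (a), $\cD\le t\le n^{1/2-\kappa}$. So $\Fr(R)\lesssim n^{-b\varepsilon}+n^{10\varepsilon+\gamma-\kappa}\lesssim n^{-3\gamma}$. From now on consider case (b).

\textbf{Step 2: the effect of one split.} Let $\rg_d(P)$ be the range (maximum minus minimum) of $Z_d$ on a piece $P$. Let $\rg(P)=\min_d\rg_d(P)$, and fix a feature $d$ attaining the minimum. Suppose the node is split in a feature $d'\ne d$, dividing $P$ into $P_1$ and $P_2$. Put $\beta=|\det(u_d,u_{d'})|$, which is at least $n^{-2\varepsilon}$. Resolving a vector $z$ along $u_d$ and its normal shows that
\[
\big|\,|\langle u_{d'},z\rangle|-\beta|z|\,\big|\le2|\langle u_d,z\rangle| .
\]
With (\ref{eq:affine}), this gives $|\rg_{d'}(P')-\beta\diam P'|\le2\rg(P)+3\eta\diam P$ for every $P'\subseteq P$. Since $\rg_{d'}(P_1)+\rg_{d'}(P_2)\le\rg_{d'}(P)$, we get
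\[
\diam P_1+\diam P_2\le\diam P+3n^{2\varepsilon}\{2\rg(P)+3\eta\diam P\}.
\]
A split in feature $d$ gives a sum of at most $2\diam P$. It requires $d$ to be drawn, which has probability $M_{try}/D$ given $Y$ and the earlier levels. Summing over the pieces at level $k$,
\begin{equation}\label{eq:rec}
\E_\Theta\cD_{k+1}\le\Big(1+\frac{M_{try}}D+9n^{-\varepsilon}\Big)\E_\Theta\cD_k+6n^{2\varepsilon}\,\E_\Theta\sum_P\rg(P).
\end{equation}

\textbf{Step 3: packing.} For each feature, choose two points of $P$ where $Z_d$ is largest and smallest. Let $\bar x$ be the average of these $2D$ points. The average of $Z_d$ over them is at least $\rg(P)/(2D)$ from both extremes of $Z_d$ on $P$. By (\ref{eq:affine}), it differs from $Z_d(\bar x)$ by at most $\eta\diam P$. As each $Z_d$ is $2$-Lipschitz on $O$, the open disc about $\bar x$ of radius
\[
\tfrac12\{\rg(P)/(2D)-\eta\diam P\}_+
\]
is mapped by $X$ into the cell of $P$. These discs are disjoint for different pieces and lie in $O$, so their squared radii sum to at most one. There are at most $2^k$ of them. By Cauchy--Schwarz,
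\[
\sum_P\rg(P)\le4D\,2^{k/2}+2D\eta\,\cD_k .
\]
Substituting in (\ref{eq:rec}) gives $\E_\Theta\cD_{k+1}\le(1+M_{try}/D+o(1))\,\E_\Theta\cD_k+24Dn^{2\varepsilon}2^{k/2}$. The first factor is eventually below a constant smaller than $\sqrt2$, and $\cD_0\le1$. Hence $\E_\Theta\cD_k\le Kn^{2\varepsilon}2^{k/2}$. With $t\le2^k\le n^{1-\kappa}$, (\ref{eq:fr}) yields
\[
\E_\Theta\Fr(R)\lesssim n^{-b\varepsilon}+n^{12\varepsilon+\gamma-\kappa/2}+n^{10\varepsilon+2\gamma-\kappa}\lesssim n^{-3\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of the corollary}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
Part (a) follows from the definition of $\mathrm{TV}_n$.

For (b), the map $Y\mapsto2\mu\one-Y$ preserves $\Pp_\mu$ and all the scores (\ref{eq:dart}). So $\widehat m-\mu$ has a symmetric law under $\Pp_\mu$. Let $\varphi(h)=\min(\|h-m\|_\circ^2,\,2\|m\|_\circ^2)$. The parallelogram law gives $\varphi(h)+\varphi(-h)\ge2\|m\|_\circ^2$, and hence $\E_\mu\varphi(\widehat m)\ge\|m\|_\circ^2$. Changing the law to $\Pp_m$ lowers this expectation by at most $2\|m\|_\circ^2\,\mathrm{TV}_n$.

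For (c), $\E_m\bar m=\E_m\hat f$, while $\E_\mu\hat f$ is constant by symmetry. Applying Cauchy--Schwarz to the difference of the two laws of $\hat f$ gives
\[
\|\E_m\bar m\|_\circ^2\le2\,\mathrm{TV}_n\big(\E_m\|\hat f\|_\circ^2+\E_\mu\|\hat f\|_\circ^2\big).\qedhere
\]
\end{proof}

\subsection{Consistency with a bounded condition number}

\begin{proof}[Proof of Theorem \ref{th:repair}]
We follow the recursion of \citet{kt}. The additional point is that splits of different nodes are no longer orthogonal. By convexity it suffices to treat one tree. Rescaling the working precision $Q$ does not change the tree, so assume $\chi^{-1}\|v\|_n^2\le\|v\|_Q^2\le\|v\|_n^2$ for all $v$.

Fix $Y$. Put $y_j=Y-\hat f_j$ and $x_j=\|y_j\|_Q^2-\|Y-\bmm\|_Q^2$. Expanding the square, and using that $y_j$ is $Q$-orthogonal to $\cV_j$, gives $x_j\le2\langle y_j,\bmm\rangle_Q$.

For a node $B$ at level $j$, let $J_B$ be the largest score over all $D$ features, or zero if no split exists. By summation by parts, the restriction of $\bmm$ to $B$ is a multiple of $\one_B$ plus a combination of split indicators $\psi$ whose coefficients have absolute sum at most $V$. Also $|\langle y_j,\psi\rangle_Q|=J(\psi)W_\psi\le J_B(|B|/n)^{1/2}$. Summing over the nodes,
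\[
x_j\le2V\Big(\sum_BJ_B^2\Big)^{1/2}.
\]

For each node that is split, let $\psi_B$ be the chosen indicator. Put $u_B=(\psi_B-\Pi_j\psi_B)/W_{\psi_B}$ and $a_B=\langle y_j,u_B\rangle_Q$, and put $a_B=0$ for the other nodes. Let $\psi_B^\circ$ be the Euclidean residual of $\psi_B$ from $\cV_j$. It is supported in $B$, and $\|\psi_B^\circ\|_n^2\le\chi W_{\psi_B}^2$. Therefore
\[
\Big\|\sum_Ba_Bu_B\Big\|_Q^2\le\Big\|\sum_Ba_B\psi_B^\circ/W_{\psi_B}\Big\|_n^2\le\chi\sum_Ba_B^2 .
\]
The vector $\sum_Ba_Bu_B$ lies in $\cV_{j+1}$, and its inner product with $y_j$ is $\sum_Ba_B^2$. Hence $x_j-x_{j+1}\ge\chi^{-1}\sum_Ba_B^2$.

Given the earlier levels, $a_B^2=J_B^2$ with probability at least $M_{try}/D$. Put $\beta=M_{try}/(4\chi DV^2)$ and $\bar x_j=\E_\Theta x_j$. Jensen's inequality gives $\bar x_{j+1}\le\bar x_j-\beta(\bar x_j)_+^2$. If $\bar x_k>0$, then $1/\bar x_{j+1}\ge1/\bar x_j+\beta$ for all $j<k$. In all cases $\bar x_k\le1/(\beta k)$.

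Let $\epsilon=Y-\bmm$, and let $\Pi'$ be the $Q$-orthogonal projection onto $\cV_k+\R\bmm$. The identity $\|\hat f_k-\bmm\|_Q^2=x_k+2\langle\epsilon,\hat f_k-\bmm\rangle_Q$ implies
\[
\|\hat f_k-\bmm\|_n^2\le\chi\big(2x_k+4\|\Pi'\epsilon\|_Q^2\big).
\]
There are at most $(nD+1)^{2^k}$ possible subspaces, each of dimension at most $2^k+1$. For each fixed one, the coordinates of $\Pi'\epsilon$ in a $Q$-orthonormal basis are Gaussian with covariance at most $vI$, where $v=\|\Sigma_0\|/n$. So $\E\exp\{\|\Pi'\epsilon\|_Q^2/(4v)\}\le2^{(2^k+1)/2}$. By Jensen's inequality, the expected maximum of $\|\Pi'\epsilon\|_Q^2$ over the subspaces is at most $Kvd_k$. This gives the first term of the minimum. For the second, use $\|\Pi'\epsilon\|_Q^2\le2\|(w(\ell_i))_i\|_n^2+2\|\Pi'\epsilon^*\|_Q^2$ and apply the same maximal bound to $\epsilon^*$.
\end{proof}

\end{document}
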